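\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bse}{\boldsymbol{e}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bst}{\boldsymbol{t}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsbeta}{\boldsymbol{\beta}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\med}{\hat\mu^{(r)}}
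\newcommand{\mse}{\e\bigl((\med-\mu)^2\bigr)}

\title{A short proof that the median of randomized nets
converges at almost the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan showed that the median of independently randomized digital nets with
$n$ points has root mean squared error $O(n^{-\alpha-\lambda-1/2+\epsilon})$
for integrands of dominating mixed smoothness $\alpha+\lambda$, under three
different notions of smoothness. We give one short, self-contained proof
that covers all three. A fractional moment of the integration error is
bounded by an $\ell^p$ sum of Walsh coefficients, and that sum is bounded by
a geometric series. The proof also shows that the number of replicates need
not grow with $n$.
\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo (QMC) methods estimate an integral over
$[0,1]^s$ by an average over $n=2^m$ random but evenly spread points
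\cite{DP}. For smooth integrands, the root mean squared error (RMSE) of a
linearly scrambled digital net is dominated by rare bad scrambles. Pan and
Owen \cite{PO1,PO2} therefore proposed to report the median of $2r-1$
independent estimates.

Pan \cite{Pan} proved that when $r\ge m$ this median has RMSE
$O(n^{-\alpha-\lambda-1/2+\epsilon})$ for integrands of smoothness
$\alpha+\lambda$, although the algorithm does not use $\alpha$ or
$\lambda$. Apart from $\epsilon$, the exponent is best possible \cite{HN}.
The result has three versions, for a variation of integer order, for a
fractional variation and for fractional Sobolev spaces
\cite[Theorems 2, 4, 6 and Corollary 4]{Pan}.

The proof in \cite{Pan} designs a set of dangerous Walsh frequencies for each
$m$, counts that set, conditions on the dual net avoiding it, and sums the
squared Walsh coefficients outside it. The coefficients are estimated through
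the integral formulas of Suzuki and Yoshiki \cite{SY} or through a lemma of
Dick \cite{Dick}. Later analyses \cite{Pan2,GLT,YZP}, which extend the result
in other directions, also choose and count a set of frequencies. Dick has
since withdrawn the variation form of his lemma \cite{Erratum}, so the first
of the three versions needs a new argument in any case.

Our proof has no exceptional set of frequencies. It rests on the inequality
\[
 \e|\hat\mu-\mu|^p\le \frac{2^R}{n}\sum_{\bsk\ne\bszero}|\hat f(\bsk)|^p,
 \qquad 0<p\le2,
\]
where $\hat\mu-\mu$ is the error of a single estimate and $R$ is a constant
of the randomization. The median turns this into an RMSE of order
$n^{-1/p}$. It then suffices to show that the series, which does not involve
$n$, converges when $1/p<\alpha+\lambda+1/2$. This follows from the
inequalities of Bessel and H\"older. We recover all three versions, with
$r\ge m$ relaxed to $r\ge2\alpha+2\lambda+1$.

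Several ingredients are borrowed. Goda and L'Ecuyer \cite{GL} and Goda,
Suzuki and Matsumoto \cite{GSM} combine a fractional power, Markov's
inequality and the median to bound worst-case errors. We apply that device to
the conditional variance for a fixed integrand, which gains the extra factor
$n^{-1/2}$. The expression of Walsh coefficients by dyadic differences is due
to Yoshiki \cite{Yoshiki}, and Dick \cite{Dick,Erratum} estimates blocks of
coefficients by finite differences. Our blocks are those of
\cite[Lemma 4]{Pan2}. Convergence of the series for $p=1$, under a fractional
variation condition, appears in \cite[Remark 3.8]{YWP}.

Section~\ref{sec:back} fixes notation and contains the probabilistic part of
the proof. Subsection~\ref{sub:diff} proves the rate under a single condition
on finite differences. Subsections~\ref{sub:var}--\ref{sub:sob} check this
condition for the three classes of \cite{Pan}. Section~\ref{sec:disc}
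comments on the scope of the argument.

\section{Background and notation}\label{sec:back}

We mostly keep the notation of \cite{Pan}. Thus $\natu=\{1,2,\dots\}$,
$\natu_0=\natu\cup\{0\}$, $\natu_*^s=\natu_0^s\setminus\{\bszero\}$ and
$1{:}s=\{1,\dots,s\}$. The $j$th unit vector is $\bse_j$, and $\|g\|_q$ is
the $L^q$ norm of $g$ over its domain. For $g$ on $[0,1]^s$ and
$u\subseteq1{:}s$, the marginal $g_u$ is the function on $[0,1]^u$ obtained
by integrating out the variables not in $u$. The integrand is a real function
$f\in L^2([0,1]^s)$ with integral $\mu$.

\subsection{Digital nets and randomization}

For $k\in\natu_0$, let $\vec k$ be the column of binary digits of $k$, least
significant first. For $x\in[0,1)$, let $\vec x$ be the column of digits in
$x=\sum_{a\ge1}\vec x(a)2^{-a}$. Arithmetic on digits is modulo $2$. With
$n=2^m$, the points $\bsx_0,\dots,\bsx_{n-1}$ and the estimate are given by
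\[
 \vec x_{ij}=C_j\vec i+\vec D_j\quad(j\in1{:}s),\qquad
 \hat\mu=\frac1n\sum_{i=0}^{n-1}f(\bsx_i).
\]
Here $\vec i\in\{0,1\}^m$, the matrices $C_j\in\{0,1\}^{\infty\times m}$ are
random, and the shifts $\vec D_j$ consist of independent uniform bits,
independent of $C=(C_1,\dots,C_s)$. As in \cite{Pan}, the precision is
infinite. We write $\med$ for the median of $2r-1$ independent copies of
$\hat\mu$.

In a \emph{completely random design}, the entries of the $C_j$ are
independent uniform bits. In \emph{random linear scrambling} \cite{Mat},
$C_j=L_j\mathcal C_j$. The $L_j\in\{0,1\}^{\infty\times m}$ are independent
lower triangular matrices with unit diagonal and independent uniform bits
below it. The fixed matrices $\mathcal C_j\in\{0,1\}^{m\times m}$ generate a
$(t,m,s)$-net with $t$ independent of $m$. This means that the first $d_j$
rows of the $\mathcal C_j$, $j\in1{:}s$, are jointly linearly independent
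whenever $\sum_jd_j\le m-t$ \cite[Section 4.4]{DP}.

\subsection{Walsh coefficients and the dual net}

For $\bsk\in\natu_0^s$, let $\kappa_j\subset\natu$ be the set of positions of
the ones in $\vec k_j$. The Walsh functions
$\wal_{\bsk}(\bsx)=\prod_{j}\prod_{a\in\kappa_j}(-1)^{\vec x_j(a)}$ are an
orthonormal basis of $L^2([0,1]^s)$. We put
\[
 \hat f(\bsk)=\int_{[0,1]^s}f\,\wal_{\bsk}\rd\bsx,\qquad
 S_p(f)=\sum_{\bsk\in\natu_*^s}|\hat f(\bsk)|^p.
\]
Let $Z(\bsk)$ be the indicator of the event
$\sum_j\vec k_j^\tran C_j=\bszero$, that is, of $\bsk$ lying in the dual net.
Our only assumption on $C$ is the one made in \cite{Pan}. The randomization
is \emph{asymptotically full-rank}: for some constant $R$,
\begin{equation}\label{eq:rank}
 \Pr(Z(\bsk)=1)\le 2^{R}/n\qquad\text{for all }m\in\natu,\ \bsk\in\natu_*^s.
\end{equation}
The next lemma is known \cite{PO2,Pan}. We include a proof for completeness.

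\begin{lemma}\label{lem:rank}
Completely random designs satisfy \eqref{eq:rank} with $R=0$, and random
linear scrambling satisfies it with $R=t+s$.
\end{lemma}

\begin{proof}
In the first case $\sum_j\vec k_j^\tran C_j$ is uniform on $\{0,1\}^m$. In
the second, let $a_j=\max\kappa_j$, with $\max\emptyset=0$. The row
$v_j=\vec k_j^\tran L_j$ has independent uniform entries before position
$a_j$, a one at position $a_j$ if $1\le a_j\le m$, and zeros afterwards. If
$\sum_ja_j\le m-t$, then $\sum_jv_j\mathcal C_j\ne\bszero$ by linear
independence. Otherwise at least $d=\max(m-t-s,0)$ entries are uniform.
Select $d$ of them, forming an initial segment of each $v_j$, and condition
on the rest. The selected entries multiply linearly independent rows, so at
most one of their $2^d$ values gives $\sum_jv_j\mathcal C_j=\bszero$.
\end{proof}

\subsection{Mean squared error of the median}

\begin{lemma}\label{lem:median}
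If $0<p\le2$ and $pr>2$, then
\[
 \mse\le\frac{pr}{pr-2}\Bigl(\frac{2^{R+2}S_p(f)}{n}\Bigr)^{2/p}.
\]
\end{lemma}

\begin{proof}
Up to null sets, $[0,1]^s$ is the group of $s$-tuples of digit sequences, and
the Walsh functions are its characters. For fixed $C$, the estimate
$\hat\mu$, as a function of the shift, is an average of $n$ translates of $f$
in this group. Its $\bsk$th Walsh coefficient is therefore
\[
 \hat f(\bsk)\,\frac1n\sum_{\vec i\in\{0,1\}^m}
 (-1)^{(\sum_j\vec k_j^\tran C_j)\vec i}=\hat f(\bsk)Z(\bsk).
\]
Jensen's inequality, Parseval's identity and the subadditivity of
$y\mapsto y^{p/2}$ give
\[
 \e\bigl(|\hat\mu-\mu|^p\mid C\bigr)
 \le\Bigl(\sum_{\bsk\in\natu_*^s}Z(\bsk)\hat f(\bsk)^2\Bigr)^{p/2}
 \le\sum_{\bsk\in\natu_*^s}Z(\bsk)|\hat f(\bsk)|^p .
\]
By \eqref{eq:rank}, $\e|\hat\mu-\mu|^p\le b:=2^RS_p(f)/n$.

If $|\med-\mu|>y$, then at least $r$ replicates have an error larger than
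$y$. With $y_0=(4b)^{1/p}$, Markov's inequality and the usual union bound for
the median yield
\[
 \Pr(|\med-\mu|>y)\le\binom{2r-1}{r}\Bigl(\frac b{y^p}\Bigr)^r
 \le\Bigl(\frac{y_0}y\Bigr)^{pr}.
\]
Hence the mean squared error is at most
$y_0^2+\int_{y_0}^\infty2y(y_0/y)^{pr}\rd y=y_0^2\,pr/(pr-2)$.
\end{proof}

\section{Convergence rate of the median}\label{sec:rate}

We first bound $S_p(f)$ in terms of finite differences and deduce the rate.
The three subsections after that concern finite differences only. They
involve neither Walsh functions nor probability.

\subsection{When $f$ has small mixed differences}\label{sub:diff}

Let $\Delta_{j,z}g(\bsx)=g(\bsx+z\bse_j)-g(\bsx)$. For nonempty
$u\subseteq1{:}s$ and a tuple $A=(A_j)_{j\in u}$ of nonempty finite subsets
of $\natu$, put
\[
 \Delta_A=\prod_{j\in u}\prod_{a\in A_j}\Delta_{j,2^{-a}},\qquad
 \pi(A)=\prod_{j\in u}\prod_{a\in A_j}2^{-a},\qquad h_j=2^{-\min A_j}.
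\]
So $\pi(A)$ is the product of all the steps, and $h_j$ is the longest step in
coordinate $j$. The domain of $\Delta_Af_u$ is the box
$Q_A=\prod_{j\in u}[0,1-\sum_{a\in A_j}2^{-a}]$.

\begin{definition}
For $\alpha\in\natu_0$ and $0<\lambda\le1$, let $M_{\alpha,\lambda}(f)$ be
the least $M\in[0,\infty]$ such that
\begin{equation}\label{eq:M}
 \|\Delta_Af_u\|_2\le M\,\pi(A)\prod_{j\in u}h_j^{\lambda-1}
\end{equation}
for all nonempty $u$ and all $A$ with $1\le|A_j|\le\alpha+1$, $j\in u$.
\end{definition}

\begin{lemma}\label{lem:sum}
Let $\theta=\alpha+\lambda+1/2$. There is a constant $c$, depending only on
$\alpha$ and $\lambda$, such that for $1/\theta<p\le2$,
\[
 S_p(f)\le\Bigl(\frac{c}{p\theta-1}\Bigr)^sM_{\alpha,\lambda}(f)^p .
\]
\end{lemma}

\begin{proof}
Given $\bsk\in\natu_*^s$, let $u=\{j\mid k_j\ne0\}$. For $j\in u$, let $A_j$
consist of the $\alpha+1$ largest elements of $\kappa_j$, or of all its
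elements if there are fewer. Let $B_A$ be the block of those $\bsk$ that
produce a given $u$ and $A$. Then $|B_A|=\prod_{j\in u}N(A_j)$, where
$N(A_j)=2^{\min A_j-1}$ if $|A_j|=\alpha+1$ and $N(A_j)=1$ otherwise.

Let $\Omega_A\subseteq Q_A$ be the set of $\bsx\in[0,1)^u$ with
$\vec x_j(a)=0$ for all $j\in u$ and $a\in A_j$. Adding $2^{-a}\bse_j$ turns
one of these digits into a one and changes no other digit. So the translates
of $\Omega_A$ by the subset sums of these vectors tile $[0,1)^u$, and for
$\bsk\in B_A$ each vector added changes the sign of $\wal_{\bsk}$. Therefore
\[
 \hat f(\bsk)=\int_{[0,1)^u}f_u\,\wal_{\bsk}\rd\bsx
 =\pm\int_{\Omega_A}(\Delta_Af_u)\,\wal_{\bsk}\rd\bsx,\qquad\bsk\in B_A.
\]
By Bessel's inequality,
$\sum_{\bsk\in B_A}\hat f(\bsk)^2\le\|\Delta_Af_u\|_2^2$. H\"older's
inequality and \eqref{eq:M}, with $M=M_{\alpha,\lambda}(f)$, now give
\[
 \sum_{\bsk\in B_A}|\hat f(\bsk)|^p\le|B_A|^{1-p/2}\|\Delta_Af_u\|_2^p
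 \le M^p\prod_{j\in u}\Bigl(N(A_j)^{1-p/2}h_j^{p(\lambda-1)}
 \prod_{a\in A_j}2^{-pa}\Bigr).
\]
Summing over $u$ and $A$ yields $S_p(f)\le M^p(1+G)^s$, where $G$ is the sum
of the bracket over all choices of a single set $A_j$. Suppose $A_j$ has
minimum $\ell$ and $b$ further elements. Summing $2^{-pa}$ over $a>\ell$ for
each further element gives at most $2^{-pb\ell}(2^p-1)^{-b}$. Hence
\[
 G\le\sum_{b=0}^{\alpha-1}\sum_{\ell=1}^\infty
 \frac{2^{-p(b+\lambda)\ell}}{(2^p-1)^b}
 +\sum_{\ell=1}^\infty\frac{2^{-(p\theta-1)\ell}}{(2^p-1)^\alpha}.
\]
These geometric series converge, and $1+G\le c/(p\theta-1)$ uniformly for
$1/\theta<p\le2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\alpha\in\natu_0$, $0<\lambda\le1$ and $\epsilon>0$. For all $m\in\natu$
and all $r\ge2\alpha+2\lambda+1$,
\[
 \mse\le c_\epsilon\,M_{\alpha,\lambda}(f)^2\,
 n^{-2\alpha-2\lambda-1+\epsilon},
\]
where $c_\epsilon$ depends only on $\epsilon,\alpha,\lambda,s$ and $R$.
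\end{theorem}

\begin{proof}
Choose $p\in(1/\theta,2]$ with $2/p\ge2\theta-\epsilon$. Since
$r\ge2\theta$, we have $pr>2$ and $pr/(pr-2)\le p\theta/(p\theta-1)$. Now
insert Lemma~\ref{lem:sum} into Lemma~\ref{lem:median}.
\end{proof}

The constant does not depend on $r$, and $r\ge m$ implies
$r\ge2\alpha+2\lambda+1$ for all but finitely many $m$. Each of the three
theorems below therefore contains its counterpart in \cite{Pan}.

\subsection{When $f$ has finite variation of order $\alpha$}\label{sub:var}

We recall the definition from \cite[Section 3.1]{Pan}. Let $\alpha\in\natu$,
let $g$ be defined on $[0,1]^u$, and let $\bsbeta\in\{1,\dots,\alpha\}^u$. A
\emph{cell} is a product $J$ of half-open dyadic intervals $J_j$ of lengths
$2^{-\alpha\ell_j}$ with $\ell_j\in\natu$. Put $H_j=2^{-\alpha(\ell_j-1)}$. A
base point $\bst\in J$ and steps $z_{j,i}=\pm2^{-i}H_j$, $1\le i\le\beta_j$,
are \emph{admissible} if every partial sum $t_j+z_{j,1}+\dots+z_{j,i}$ lies
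in the dyadic interval of length $H_j$ that contains $J_j$. Set
\[
 \omega(J)=\sup\frac{|(\prod_{j,i}\Delta_{j,z_{j,i}})g(\bst)|}
 {\prod_{j,i}|z_{j,i}|},\qquad
 V_{\bsbeta}(g)^2=\sup_{\mathcal P}\sum_{J\in\mathcal P}\vol(J)\,\omega(J)^2.
\]
The first supremum is over the admissible choices that evaluate $g$ only on
$[0,1]^u$. The second is over partitions of $[0,1)^u$ into cells. The
variation of order $\alpha$ is given by
$V_\alpha(f)^2=\mu^2+\sum_{u\ne\emptyset}\sum_{\bsbeta}V_{\bsbeta}(f_u)^2$.

This variation sees only steps of consecutive dyadic sizes. We reach the
other steps by telescoping. The argument uses continuity of $f$, which is
assumed throughout \cite{Pan}.

\begin{lemma}\label{lem:var}
If $f$ is continuous, then
$M_{\alpha-1,1}(f)\le2^{(\alpha+1)s/2}V_\alpha(f)$.
\end{lemma}

\begin{proof}
Fix $u$ and $A$ with $\beta_j:=|A_j|\le\alpha$, and let $g=f_u$. Take $\ell$
so large that $H=2^{-\alpha(\ell-1)}$ is smaller than every step of
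$\Delta_A$. We use the partition in which all $\ell_j$ equal $\ell$. Let
$\Delta_F$ be the difference whose steps in coordinate $j$ are
$H/2,H/4,\dots,\delta_j$, where $\delta_j=2^{-\beta_j}H$. On the grid
$\Lambda=\prod_{j\in u}\delta_j\ints$, define
$\|\phi\|_\Lambda^2=(\prod_j\delta_j)\sum_{\bsx}\phi(\bsx)^2$, where $\bsx$
runs over the grid points in the domain of $\phi$.

Let $\bsx\in\Lambda\cap Q_F$. Since
$\Delta_{j,z}g(\bsx)=-\Delta_{j,-z}g(\bsx+z\bse_j)$, we may reverse steps and
move the base point without changing $|\Delta_Fg(\bsx)|$. We do so in each
coordinate as follows.
\begin{itemize}
\item If $x_j\bmod H\le H/2$, reverse the first step. The base point becomes
$t_j=x_j+H/2$, and the partial sums lie in $[x_j,t_j]$.
\item Otherwise $x_j\bmod H\ge H/2+\delta_j$, and we reverse all steps but
the first. The base point becomes $t_j=x_j+H/2-\delta_j$, so that
$t_j\bmod H<H/2$, and the partial sums lie in $[t_j,t_j+H/2]$.
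\end{itemize}
The result is admissible unless $x_j\bmod H=H/2$ for some $j$. In that case
it becomes admissible when those $x_j$ are decreased by any sufficiently
small amount. By continuity, $|\Delta_Fg(\bsx)|\le\pi(F)\omega(J)$ for a cell
$J$ whose closure contains the grid point $\bst$.

The closure of $J_j$ has length at most $\delta_j$, so it contains at most
two values $t_j$, and each of them comes from at most two values $x_j$. Thus
each cell is used at most $4^s$ times. Because
$\prod_j\delta_j\le2^{(\alpha-1)s}\vol(J)$, we obtain
\[
 \|\Delta_Fg\|_\Lambda\le2^{(\alpha+1)s/2}\,\pi(F)\,V_\alpha(f).
\]

In each coordinate, pair the steps of $\Delta_A$ with those of $\Delta_F$.
Each pair has the form $(Nz,z)$ with $N\in\natu$, and
$\Delta_{j,Nz}g(\bsx)=\sum_{i=0}^{N-1}\Delta_{j,z}g(\bsx+iz\bse_j)$. Hence
$\Delta_Ag$ is a sum of $\pi(A)/\pi(F)$ translates of $\Delta_Fg$ by grid
vectors, each of which maps $Q_A$ into $Q_F$. The triangle inequality gives
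\[
 \|\Delta_Ag\|_\Lambda\le2^{(\alpha+1)s/2}\,\pi(A)\,V_\alpha(f).
\]
As $\ell\to\infty$, the Riemann sum $\|\Delta_Ag\|_\Lambda^2$ tends to
$\|\Delta_Ag\|_2^2$.
\end{proof}

Theorem~\ref{thm:main} with parameters $(\alpha-1,1)$ now gives
\cite[Theorem 2]{Pan} in the following form.

\begin{theorem}\label{thm:var}
Let $f$ be continuous with $V_\alpha(f)<\infty$ for some $\alpha\in\natu$.
If $r\ge2\alpha+1$, then $\mse=O(n^{-2\alpha-1+\epsilon})$ for every
$\epsilon>0$.
\end{theorem}

\subsection{When the mixed derivatives of $f$ have finite fractional
variation}\label{sub:frac}

Write $f^{(\bsbeta)}$ for the mixed partial derivative of order $\bsbeta$,
and put $\Delta_{\bsh}=\prod_{j\in u}\Delta_{j,h_j}$ for
$\bsh=(h_j)_{j\in u}$. When $f$ has derivatives, it is enough to examine one
step per coordinate.

\begin{lemma}\label{lem:deriv}
Suppose that for each $\bsbeta\in\{0,\dots,\alpha\}^s$ the weak derivative
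$g=f^{(\bsbeta)}$ exists in $L^1$ and satisfies
\begin{equation}\label{eq:first}
 \|\Delta_{\bsh}g_u\|_2\le M\prod_{j\in u}h_j^\lambda
\end{equation}
for all nonempty $u$ and all $\bsh\in\{2^{-1},2^{-2},\dots\}^u$. Then
$M_{\alpha,\lambda}(f)\le M$.
\end{lemma}

\begin{proof}
Given $u$ and $A$, take $\beta_j=|A_j|-1$ for $j\in u$ and $\beta_j=0$
otherwise. Then $g_u$ is the corresponding derivative of $f_u$. Apply
$\Delta_{j,z}\phi=\int_0^z\partial_j\phi(\cdot+y\bse_j)\rd y$ to every step
of $\Delta_A$ except the longest one in each coordinate. (For weak
derivatives the resulting identity holds almost everywhere, by
mollification.) This writes $\Delta_Af_u$ as an integral of translates of
$\Delta_{\bsh}g_u$ over a box of volume $\pi(A)/\prod_jh_j$. Each translation
maps $Q_A$ into the domain of $\Delta_{\bsh}g_u$, so Minkowski's inequality
gives \eqref{eq:M}.
\end{proof}

For $g$ on $[0,1]^u$ and a box $J$, let $\Delta(g,J)$ be the alternating sum
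of $g$ over the vertices of $J$. The fractional Vitali variation
\cite{Dick08} is given by
\[
 V_\lambda^{(|u|)}(g)^2=\sup_{\mathcal P}\sum_{J\in\mathcal P}
 \vol(J)^{1-2\lambda}\Delta(g,J)^2,
\]
where $\mathcal P$ runs over partitions of $[0,1)^u$ into half-open boxes.
For $f$ with continuous derivatives $f^{(\bsbeta)}$,
$\bsbeta\in\{0,\dots,\alpha\}^s$, Pan defines
\[
 N_{\alpha,\lambda}(f)^2=\max_{u\ne\emptyset}
 \sum_{\bsbeta\in\{0,\dots,\alpha\}^s}\sup_\rho
 V_\lambda^{(|u|)}\bigl((\rho f^{(\bsbeta)})_u\bigr)^2 .
\]
Here $\rho(\bsx)=\prod_{j\notin u}\rho_j(x_j)$ with continuous
$\rho_j\colon[0,1]\to[0,1]$. The next result contains
\cite[Theorem 4]{Pan}. Its proof needs only $\rho=1$.

\begin{theorem}\label{thm:frac}
Let $N_{\alpha,\lambda}(f)<\infty$ for some $\alpha\in\natu_0$ and
$0<\lambda\le1$. If $r\ge2\alpha+2\lambda+1$, then
$\mse=O(n^{-2\alpha-2\lambda-1+\epsilon})$ for every $\epsilon>0$.
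\end{theorem}

\begin{proof}
Let $g$, $u$ and $\bsh$ be as in Lemma~\ref{lem:deriv}, and put
$J=\prod_{j\in u}[0,h_j)$. Since each $1/h_j$ is an integer, finitely many
translates $\bsz+J$ tile $\prod_{j\in u}[0,1-h_j)$. For fixed $\bsy\in J$,
the boxes $\bsy+\bsz+J$ belong to a single grid partition of $[0,1)^u$.
Therefore
\[
 \sum_{\bsz}|\Delta_{\bsh}g_u(\bsy+\bsz)|^2
 =\sum_{\bsz}\Delta(g_u,\bsy+\bsz+J)^2
 \le\vol(J)^{2\lambda-1}N_{\alpha,\lambda}(f)^2 .
\]
Integrating over $\bsy\in J$ gives \eqref{eq:first} with
$M=N_{\alpha,\lambda}(f)$. Apply Lemma~\ref{lem:deriv} and
Theorem~\ref{thm:main}.
\end{proof}

\subsection{When the mixed derivatives of $f$ lie in a fractional Sobolev
space}\label{sub:sob}

For $0<\lambda\le1$, let $K(x)=x^{\lambda-1}/\Gamma(\lambda)$ if $x>0$ and
$K(x)=0$ otherwise. The space $\mathcal H_{\lambda,s,q}$ used in
\cite{GDMS,Pan} consists of the functions of the form
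\begin{equation}\label{eq:H}
 g(\bsx)=\sum_{v\subseteq1{:}s}\int_{[0,1]^v}D_v^\lambda g(\bst)
 \prod_{j\in v}K(x_j-t_j)\rd\bst,\qquad D_v^\lambda g\in L^q([0,1]^v),
\end{equation}
where the term for $v=\emptyset$ is a constant. We need \eqref{eq:H} only
almost everywhere, and derivatives may be weak. The next result contains
\cite[Theorem 6]{Pan} when $q\ge2$ and \cite[Corollary 4]{Pan} when $q<2$.

\begin{theorem}\label{thm:sob}
Let $\alpha\in\natu_0$, $0<\lambda\le1$ and $1\le q\le\infty$, and assume
that $\lambda'=\lambda-\max(1/q-1/2,0)$ is positive. Let
$f^{(\bsbeta)}\in\mathcal H_{\lambda,s,q}$ for all
$\bsbeta\in\{0,\dots,\alpha\}^s$. If $r\ge2\alpha+2\lambda'+1$, then
$\mse=O(n^{-2\alpha-2\lambda'-1+\epsilon})$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
We may assume $q\le2$, because $L^q\subseteq L^2$ on the cube for $q>2$.
Define $\nu\in[1,2]$ by $1/\nu=3/2-1/q$, so that
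$\lambda'=\lambda-1+1/\nu$. Since $\lambda'>0$, the kernel $K$ is locally in
$L^\nu$. For $x>1$, the difference $K(x+1)-K(x)$ vanishes if $\lambda=1$ and
is $O(x^{\lambda-2})$ if $\lambda<1$. It therefore lies in $L^\nu(\real)$.
By the homogeneity of $K$, there is a constant $c\ge1$ with
\[
 \|K\|_{L^\nu([-1,1])}\le c,\qquad
 \|K(\cdot+h)-K\|_{L^\nu(\real)}\le c\,h^{\lambda'}\quad(h>0).
\]
Let $g=f^{(\bsbeta)}$. The terms of \eqref{eq:H} are convolutions, so Young's
inequality $\|\phi*\psi\|_2\le\|\phi\|_q\|\psi\|_\nu$ shows that $g\in L^2$.
The operator $\Delta_{\bsh}$ annihilates the terms with $v\not\supseteq u$.
In the other terms it replaces $K$ by $K(\cdot+h_j)-K$ for each $j\in u$.
Taking a marginal does not increase the $L^2$ norm, so Young's inequality
also gives
\[
 \|\Delta_{\bsh}g_u\|_2\le\|\Delta_{\bsh}g\|_2
 \le c^s\sum_{v\supseteq u}\|D_v^\lambda g\|_q\prod_{j\in u}h_j^{\lambda'}.
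\]
Apply Lemma~\ref{lem:deriv} and Theorem~\ref{thm:main} with $\lambda'$ in
place of $\lambda$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} allows a fixed number of replicates, and its threshold
$r\ge2\theta=2\alpha+2\lambda+1$ cannot be lowered. To see this, take a
completely random design and $f(\bsx)=x_1^2$. Then $\mu=1/3$ and every
$M_{\alpha,\lambda}(f)$ is finite. With probability $1/(2n)$, the first row
of $C_1$ and the first bit of $\vec D_1$ vanish, and then $\hat\mu\le1/4$. If
this happens in the first $r$ replicates, then $\med\le1/4$. The mean squared
error is thus at least $(2n)^{-r}/144$. When the smoothness is unknown, any
choice of $r$ that tends to infinity with $m$ achieves all the rates at once.

The factor $n^\epsilon$ can be replaced by a logarithmic one. If
$r\ge2\theta+1$, then $pr/(pr-2)\le2\theta+1$ for every $p>1/\theta$. Choose
$1/p=\theta-(\alpha+\lambda)/m$. Then $p\le2$,
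$p\theta-1\ge(\alpha+\lambda)/(\theta m)$ and
$n^{-2/p}=4^{\alpha+\lambda}n^{-2\theta}$. Lemmas~\ref{lem:median}
and~\ref{lem:sum} give
\[
 \mse=O\Bigl(\bigl((\log n)^s/n\bigr)^{2\alpha+2\lambda+1}\Bigr).
\]
We do not claim that this power of $\log n$ is sharp.

The randomization enters only through \eqref{eq:rank}. The results therefore
also hold for base-2 Hankel designs, which satisfy it with $R=0$
\cite[Lemma 1]{GLT}. As in \cite{Pan}, our constants grow exponentially with
$s$. Dimension-independent bounds under further assumptions are given in
\cite{Pan2,YZP}. Finally, Lemma~\ref{lem:var} concerns continuous functions
and the variation as defined in \cite{Pan}. It makes no claim about the
statement withdrawn in \cite{Erratum} in its original generality.

\end{document}
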